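# Random Projections and Global Optimization for Latent Structural Probit Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many random features are needed to reproduce the optimal value of regularized latent structural probit loss. For regularization weight $\lambda$ and accuracy $\varepsilon$ we show that a Gaussian projection to $O(\lambda^{-2}\varepsilon^{-2}\ln(1/\varepsilon))$ dimensions suffices, and that this is tight up to the logarithm. The dimension does not depend on the feature map, the sample size, or the number of labels and latent labels. We also show that, for fixed $\lambda$ and $\varepsilon$, probit loss can be globally minimized in randomized polynomial time whenever inference is tractable. Ramp loss admits no such projection, and approximating its optimum is NP-hard on a single training example.

## 1 Introduction

Systems for speech recognition, translation and parsing choose among exponentially many outputs using very large feature vectors. Such a system is usually accessed through an inference routine, which returns the highest scoring output for a given weight vector. A guarantee is most useful here if it does not grow with the number of outputs and asks for nothing beyond inference.

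McAllester and Keshet [16] proved that two non-convex surrogates, probit loss and ramp loss, are consistent for arbitrary feature maps. Their generalization bound for ramp loss involves the number of outputs. The bound for probit loss, taken from [13], does not. We ask whether this reflects a property of the training problem itself. Can the features be replaced by a number of random combinations that depends only on the regularization and the desired accuracy, without changing the optimal value?

Random projections are known to preserve binary margins [2, 3] and multiclass margins [21]. They also preserve the optimum of a support vector machine, in a dimension governed by the rank of the data [18]. These arguments work by preserving scores. With structured outputs every competing score must be controlled, and the dimension then grows with the logarithm of the number of outputs. We show that this growth is unavoidable for ramp loss and absent for probit loss.

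There are two thresholds. Once the dimension is large compared with $1/\lambda$, projection cannot raise the expected probit optimum by much. It can still lower the optimum by a constant, and this stops only when the dimension is large compared with $1/\lambda^2$. The second threshold is our main result. Its proof treats the task loss as an arbitrary bounded function of the direction of the weight vector.

The closest earlier work we know of concerns functions on Gaussian space. Ghazi, Kamath and Raghavendra [11] use the same random substitution as we do to preserve correlations between low degree polynomials. We must preserve a minimum over weight vectors chosen after the projection is seen, and we have no bound on the degree. Suprema of Gaussian processes can be sparsified independently of the size of the index set [8, 17], but this concerns the largest score rather than the loss of the label attaining it. Our statement is analogous to the sampling theorems for dense constraint satisfaction [1]. The proof combines the conditioning argument of [20, 5] with the Föllmer process [10, 15], which was used to approximate measures by Gaussian mixtures in [9].

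The projection theorem has consequences for optimization. For losses of a single margin, approximation schemes that run in polynomial time at a fixed norm bound are known [4, 22]. We obtain such a scheme for probit loss with arbitrary latent structure, and we show that ramp loss has none unless P = NP. In [16] ramp loss is described as the easier of the two to optimize, and its local updates are indeed simpler. For worst case global optimization at fixed $\lambda$ the order is reversed.

## 2 Formal Setting and Review

We use the setting of [16]. An augmented label $s=(\hat y,z)$ consists of a label and a latent label, and ranges over a finite set $\mathcal S$. We are given a task loss $L(y,s)=L(y,\hat y)\in[0,1]$ and features $\phi(x,s)\in\ell_2$ of norm at most one. The prediction $\hat s_w(x)$ maximizes $w^\top\phi(x,s)$, and ties go to the larger loss.

Fix a sample $(x_1,y_1),\dots,(x_n,y_n)$. Its feature vectors lie in a finite dimensional space $\mathbb R^d$, and components of $w$ outside this space affect no prediction. We therefore work in $\mathbb R^d$ with $d$ arbitrary. The empirical task loss is

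$$f(w)=\frac1n\sum_{i=1}^n L(y_i,\hat s_w(x_i)).$$

Our upper bounds use only that $f$ is measurable, takes values in $[0,1]$, and satisfies $f(cw)=f(w)$ for $c>0$.

Throughout, $\xi$ is an independent standard Gaussian vector of the appropriate dimension, $\gamma$ is its distribution, and $g$ is an independent standard Gaussian scalar. For $0<\lambda\le1$ the empirical probit loss and the training objective are

$$F(w)=\mathbb E[f(w+\xi)],\qquad J(w)=F(w)+\frac\lambda2\|w\|^2,\qquad J^*=\min_w J(w).\tag{1}$$

Our $\lambda$ is the ratio $\lambda_n/n$ of [16]. Since $J(0)\le1$, every minimizer lies in the ball of radius $R=\sqrt{2/\lambda}$.

The value $J^*$ determines the best available generalization bound of the following form [13, 16]. For an IID sample and fixed $\lambda>1/(2n)$, with probability at least $1-\delta_0$, the population probit loss of every $w$ is at most

$$\frac{J(w)+\lambda\ln(1/\delta_0)}{1-1/(2n\lambda)}.\tag{2}$$

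Now let $A$ be a $d\times m$ matrix of independent standard Gaussians, and replace $\phi$ by $A^\top\phi/\sqrt m$. A weight vector $u\in\mathbb R^m$ then makes the same predictions as $Au$ did before, so the original inference routine still applies. The projected objective is

$$J_A(u)=\mathbb E_\xi[f(A(u+\xi))]+\frac\lambda2\|u\|^2,\qquad J_A^*=\min_uJ_A(u).\tag{3}$$

Its minimizers also have norm at most $R$. Probit loss is unchanged by rescaling the features, so (2) holds for $J_A$ as well.

For comparison, ramp loss is

$$L_{\rm ramp}(w,x,y)=\max_s\left(w^\top\phi(x,s)+L(y,s)\right)-\max_s w^\top\phi(x,s).$$

It lies between the task loss and one. We write $J^*_{\rm ramp}$ for the minimum in (1) with $F$ replaced by the empirical ramp loss.

We write $KL(Q,P)$ for relative entropy. We will often use Pinsker's inequality: the expectations under $Q$ and $P$ of a function with values in $[0,1]$ differ by at most $\sqrt{KL(Q,P)/2}$.

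## 3 Random Projection of Probit Loss

The following theorem compares (1) and (3).

**Theorem 1** (Projection of Probit Loss). *For every sample, feature map, $\lambda\in(0,1]$ and $m\ge1$ we have*

$$\mathbb E[J_A^*]\le J^*+\frac5{\sqrt{\lambda m}}.\tag{4}$$

*If $M=\lambda^2m\ge3$ and $\delta=\sqrt{(\ln M)/M}$, then for every $\omega\ge0$ we also have*

$$P\left[J_A^*<J^*-(15+2\omega)\delta\right]\le e^{-\omega}.\tag{5}$$

*In particular $\mathbb E|J_A^*-J^*|\le39\delta$.*

The last statement follows from the first two. Indeed (4) gives $\mathbb E[J_A^*-J^*]\le5\delta$, while (5) gives $\mathbb E(J^*-J_A^*)_+\le17\delta$.

We begin with (4), which only requires carrying one weight vector through the projection. The parameter $\alpha$ below is zero here and will be positive in section 4.

**Lemma 1.** *Let $e$ be a unit vector, let $r,\alpha\ge0$, and suppose that $\sigma^2=1+\alpha-r^2/m>0$. Let the columns of $A$ be drawn independently from $\mathcal N(0,I+\alpha ee^\top)$. There is a vector $u=u(A)$ with*

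$$\mathbb E\|u\|^2=\frac{r^2}{\sigma^2},\qquad \mathbb E[f(A(u+\xi))]=\mathbb E[\psi(r\chi+\sigma g)].$$

*Here $\psi(t)=\mathbb E[f(te+\xi_\perp)]$, the vector $\xi_\perp$ is standard Gaussian on $e^\perp$, and $\sqrt m\,\chi$ is the norm of a standard Gaussian vector in $\mathbb R^m$.*

*Proof.* Write $A=\sqrt{1+\alpha}\,ea^\top+A_\perp$, where $a$ is standard Gaussian in $\mathbb R^m$ and $A_\perp$ is independent of $a$, with independent standard Gaussian columns in $e^\perp$. Take $u=ca$ with $c=r/(\sigma\sqrt m)$. This gives the first identity, and also $1+c^2=(1+\alpha)/\sigma^2$.

Put $v=u+\xi$, so that $\|v\|=\sqrt{(1+c^2)m}\,\chi$. Given $v$, the vector $a$ is Gaussian with mean $cv/(1+c^2)$ and covariance $I/(1+c^2)$. Hence the component of $Av/\|v\|$ along $e$ is conditionally Gaussian with mean $r\chi$ and variance $\sigma^2$. The remaining component $A_\perp v/\|v\|$ is standard Gaussian on $e^\perp$ and independent of $(a,v)$. The second identity follows because $f(Av)=f(Av/\|v\|)$. $\square$

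To prove (4) we may assume $\lambda m\ge4$. Let $re$ minimize $J$, take $\alpha=0$, and put $\kappa=r/\sqrt m$. Then $\kappa^2\le2/(\lambda m)\le1/2$ and $F(re)=\mathbb E[\psi(r+g)]$. Using

$$\mathbb E(\chi-1)^2\le\mathbb E(\chi^2-1)^2=2/m\tag{6}$$

we get

$$\mathbb E\,KL\left(\mathcal N(r\chi,\sigma^2),\mathcal N(r,1)\right)=\tfrac12\left(r^2\,\mathbb E(\chi-1)^2-\kappa^2-\ln(1-\kappa^2)\right)\le\tfrac32\kappa^2 .$$

So the expected probit loss of $u$ exceeds $F(re)$ by at most $\kappa$. Its expected penalty exceeds that of $re$ by at most $\sigma^{-2}-1\le2\kappa$. Since $3\kappa\le5/\sqrt{\lambda m}$, this proves (4).

For (5) we must handle a weight vector that depends on $A$ in an arbitrary way. We will use two facts about Brownian motion with drift.

**Theorem 2** (from [15, Proposition 1 and Theorem 2], see also [10]). *If $B$ is a Brownian motion and $v$ is an adapted process, then the law of $B_t+\int_0^tv$ has relative entropy at most $\frac12\int\mathbb E\|v_t\|^2dt$ with respect to Wiener measure. Conversely, a process whose law has finite relative entropy has such a representation, in its own filtration, for which equality holds.*

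The next lemma says that mixing an arbitrary random vector with a large amount of noise cannot do much better than an isotropic Gaussian with the best mean.

**Lemma 2.** *Let $X$ be a random vector in $\mathbb R^d$ whose law has relative entropy $K<\infty$ with respect to $\gamma$. For $0<|\rho|<1$ we have*

$$\mathbb E\left[f\left(\rho X+\sqrt{1-\rho^2}\,\xi\right)\right]\ge J^*-\lambda\rho^2K-\eta(\rho^2),\qquad \eta(h)=2h+\frac h{2\lambda}\ln\left(1+\frac{2\lambda}h\right).$$

*Proof.* Replacing $X$ by $-X$ if necessary, assume $\rho>0$. Put $h=\rho^2$ and call the left hand side $\Phi$.

Let $W_t=tX+\beta_t$ for $t\in[0,1]$, where $\beta$ is an independent Brownian bridge, and let $\mathcal F_t$ be the filtration of $W$. The density of $W$ with respect to Wiener measure depends only on the endpoint, so its relative entropy is $K$. Theorem 2 gives $W_t=B_t+\int_0^tv$ with $\frac12\int_0^1\mathbb E\|v_t\|^2dt=K$. The drift is the conditional expectation of the drift of the bridge to $X$,

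$$v_t=\mathbb E\left[\frac{X-W_t}{1-t}\;\Big|\;\mathcal F_t\right]=\mathbb E\left[X-\frac{\beta_t}{1-t}\;\Big|\;\mathcal F_t\right].$$

Finite $K$ implies $\mathbb E\|X\|^2<\infty$, and $\beta_t/(1-t)$ is a martingale. Hence $v$ is a square integrable martingale on $[0,1)$.

Let $k=\lfloor1/h\rfloor$, and for $0\le j<k$ define

$$V_j=\frac{W_{(j+1)h}-W_{jh}}{\sqrt h},\qquad w_j=\sqrt h\,v_{jh},\qquad a_j=\tfrac12\mathbb E\|w_j\|^2.$$

Every $V_j$ has the law of $\sqrt h\,X+\sqrt{1-h}\,\xi$, so $\mathbb E[f(V_j)]=\Phi$. Since $\mathbb E\|v_t\|^2$ is nondecreasing, the $a_j$ are nondecreasing and $\sum_{j<k}a_j\le K$.

For $j\le k-2$, apply the first part of theorem 2, conditionally on $\mathcal F_{jh}$, to the drift $v_t-v_{jh}$. By data processing and the martingale property,

$$\mathbb E\,KL\left({\rm law}(V_j\mid\mathcal F_{jh}),\mathcal N(w_j,I)\right)\le\frac12\int_{jh}^{(j+1)h}\mathbb E\|v_t-v_{jh}\|^2dt\le a_{j+1}-a_j.$$

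Pinsker's inequality now gives

$$J^*\le\mathbb E[J(w_j)]\le\Phi+\lambda a_j+\sqrt{(a_{j+1}-a_j)/2}.\tag{7}$$

The numbers $b_j=J^*-\Phi-\lambda a_j$ are nonincreasing and at most one. If $b_{j+1}>0$, then (7) gives $b_j-b_{j+1}\ge2\lambda b_j^2\ge2\lambda b_jb_{j+1}$, and so $1/b_{j+1}\ge1/b_j+2\lambda$. Therefore $b_j\le1/(1+2\lambda j)$ for all $j<k$. Summing over $j$ yields

$$k(J^*-\Phi)\le\lambda K+1+\frac1{2\lambda}\ln\left(1+\frac{2\lambda}h\right).$$

Multiply by $h$ and add the inequality $(1-kh)(J^*-\Phi)\le h$. $\square$

We now prove (5). The statement is trivial for $\delta>1/10$, so assume $\delta\le1/10$. Then $m\ge M\ge\delta^{-2}\ge100$. Let $\mathcal E$ be any event determined by $A$ with probability $p>0$. We will show that

$$\mathbb E[J_A^*\mid\mathcal E]\ge J^*-15\delta-2\delta\ln(1/p).\tag{8}$$

Taking $\mathcal E$ to be the event in (5) then gives $p\le e^{-\omega}$.

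From here on $A$ is drawn conditionally on $\mathcal E$, and $u=u(A)$ is a measurably chosen minimizer of $J_A$. We split the noise added to $u$ into a small part and a large part. Define

$$\tau=\frac1{\lambda m\delta}=\frac{\lambda\delta}{\ln M}\le\delta,\qquad \zeta=\frac u{\sqrt\tau}+\xi,\qquad \nu=\|\zeta\|.$$

By the chain rule, the relative entropy of the pair $(A,\zeta)$ with respect to the standard Gaussian distribution is

$$K=\ln\frac1p+\frac{\mathbb E\|u\|^2}{2\tau}.\tag{9}$$

Complete $\theta_1=\zeta/\nu$ to an orthonormal basis $\theta_1,\dots,\theta_m$ uniformly at random, and put $X_j=A\theta_j$. Let

$$K_1(\nu)=KL\left({\rm law}(X_1\mid\nu),\gamma\right),\qquad K_2=\mathbb E\,KL\left({\rm law}(X_2\mid\nu,X_1),\gamma\right).$$

If $(A,\zeta)$ were standard Gaussian, the $X_j$ would be independent draws from $\gamma$, independent of $\nu$. Apply data processing and the chain rule to $(\nu,X_1,\dots,X_m)$. For $j\ge2$, dropping $X_2,\dots,X_{j-1}$ from the conditioning can only decrease the term for $X_j$, by convexity. By symmetry that term then equals $K_2$. Hence

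$$\mathbb E[K_1(\nu)]+(m-1)K_2\le K.\tag{10}$$

Next let $c$ be the norm of an independent standard Gaussian vector in $\mathbb R^{m-1}$. The vector $g\theta_1+c\theta_2$ is standard Gaussian and independent of $(A,\zeta)$. So, given $A$, the vector

$$v=\sqrt\tau\,\zeta+\sqrt{1-\tau}\,(g\theta_1+c\theta_2)$$

has law $\mathcal N(u,I)$. Moreover

$$\frac{Av}{\|v\|}=\rho X_1+\sqrt{1-\rho^2}\,X_2,\qquad \rho=\frac{\sqrt\tau\,\nu+\sqrt{1-\tau}\,g}{\|v\|},$$

where $\rho$ is a function of $(\nu,g,c)$. By Pinsker's inequality, replacing $X_2$ by an independent standard Gaussian changes $\mathbb E[f(Av)]$ by at most $\sqrt{K_2/2}$. After this replacement lemma 2 applies conditionally on $(\nu,g,c)$, with relative entropy $K_1(\nu)$.

It remains to control $\rho$. Since $\|u\|^2\le2/\lambda$, we have $\mathbb E[\nu^2\mid A]\le(1+2\delta)m$. Gaussian concentration of the norm gives

$$P\left[\nu>(1+2\delta)\sqrt m\right]\le e^{-m\delta^2/2}\le M^{-1/2}\le\delta.$$

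For $\nu\le(1+2\delta)\sqrt m$ we use $\|v\|^2\ge(1-\tau)c^2$, $\mathbb E[c^{-2}]=1/(m-3)$ and $1/(\tau m)\le\delta$ to get

$$\mathbb E[\rho^2\mid\nu]\le\frac{\tau\nu^2/(1-\tau)+1}{m-3}\le\frac\tau{1-3\delta^2}\left(\frac{(1+2\delta)^2}{1-\delta}+\delta\right)\le(1+8\delta)\tau.$$

Write $\bar\tau=(1+8\delta)\tau\le2\tau$. We apply lemma 2 for these values of $\nu$, and use $f\ge0\ge J^*-1$ for the others. Since $\eta$ is increasing and concave,

$$\mathbb E[f(Av)]\ge J^*-\delta-\eta(\bar\tau)-\lambda\bar\tau\,\mathbb E[K_1(\nu)]-\sqrt{K_2/2}.\tag{11}$$

The last two terms draw on the same budget (10). The arithmetic-geometric mean inequality gives

$$\sqrt{K_2/2}\le\lambda\bar\tau(m-1)K_2+\frac1{8\lambda\bar\tau(m-1)}\le\lambda\bar\tau(m-1)K_2+\delta,$$

so (10) and (11) imply $\mathbb E[f(Av)]\ge J^*-2\delta-\eta(\bar\tau)-\lambda\bar\tau K$. Finally, by (9) and the definition of $\tau$,

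$$\lambda\bar\tau K\le\frac\lambda2\mathbb E\|u\|^2+8\delta+2\delta\ln\frac1p,\qquad \eta(\bar\tau)\le\eta(2\tau)=4\tau+\frac{\delta\ln(1+M\delta)}{\ln M}\le5\delta.$$

The left hand side of (8) equals $\mathbb E[f(Av)]+\frac\lambda2\mathbb E\|u\|^2$. This proves (8) and completes the proof of theorem 1.

## 4 Tightness of the Dimension

By (5), the root mean square of $(J^*-J_A^*)_+$ is at most $18\sqrt{\ln M}/(\lambda\sqrt m)$. Only the logarithm can be improved.

**Theorem 3** (Tightness). *There are constants $c_0,\lambda_0>0$ such that, for all $\lambda\le\lambda_0$ and $m\ge2/\lambda$, some latent problem with two labels and one training example satisfies*

$$\left(\mathbb E(J^*-J_A^*)_+^2\right)^{1/2}\ge c_0\min\left(1,\frac1{\lambda\sqrt m}\right).$$

We construct a problem whose minimizers form a sphere of dimension about $\lambda^{-2}$, and then show that the projection stretches one of them. Throughout, $\lambda$ is sufficiently small. Let $b=1/(8\lambda)$ and $q=\lfloor b^2/144\rfloor$, so that $q\ge16b$. For $v=(v',v'')\in\mathbb R^q\times\mathbb R^q$ define

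$$T(v)=\|v'\|^2-(1+b/q)\|v''\|^2,\qquad f(v)=1_{T(v)\le0}.$$

We first prove the bound for this $f$ and pass to a finite latent set afterwards.

A noncentral chi-squared variable stochastically dominates a central one, so minimizers of $J$ have $w''=0$. For such a $w$ of norm $r$ with $r^2\le2b$, the variable $T(w+\xi)$ has mean $r^2-b$ and variance at most $10q+4r^2\le18q\le b^2/8$. Chebyshev's inequality gives $J(w)\le1/4$ when $r^2=2b$, and $F(w)\ge1/2$ when $r^2\le b/2$. So there is an $r$ with $b/2\le r^2\le4b$ such that $re$ minimizes $J$ for every unit vector $e$ in the first block.

Put $\alpha=\frac12\min(1,\sqrt{q/m})$. The conditions $m\ge2/\lambda$ and $q\ge16b$ give $r/\sqrt m\le\alpha$. In lemma 1 we therefore have $1+\alpha/2\le\sigma^2\le1+\alpha$. The expected penalty of $u$ is smaller than the penalty of $re$ by

$$\frac\lambda2r^2(1-\sigma^{-2})\ge\frac\alpha{80}.$$

The variable $T(\xi_\perp)$ has an independent summand that is chi-squared with $q-1$ degrees of freedom. Its density is thus $O(q^{-1/2})$, and $|\psi(t)-\psi(t')|\le O(q^{-1/2})\,|t^2-t'^2|$. For $t=r\chi+\sigma g$ and $t'=r+g$ we have $\mathbb E(t-t')^2\le4\alpha^2$ by (6), and $\mathbb E(t+t')^2=O(r^2)$. By Cauchy-Schwarz, the expected probit loss of $u$ differs from $F(re)$ by $O(\alpha r/\sqrt q)=O(\alpha\sqrt\lambda)$. So when $A$ is drawn as in lemma 1, the expectation of $J^*-J_A^*$ is at least $\alpha/100$.

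We transfer this to a standard Gaussian $A$ by the usual second moment calculation for spiked covariances (see [19]). Draw $e$ uniformly from the unit sphere of the first block, and let $\Lambda$ be the density of the resulting law of $A$ with respect to the standard one. With $e'$ an independent copy of $e$, Gaussian integration gives

$$\mathbb E[\Lambda^2]=\mathbb E\left(1-\alpha^2(e^\top e')^2\right)^{-m/2}\le\mathbb E\exp\left(\frac q4(e^\top e')^2\right)\le\mathbb E\,e^{g^2/4}=\sqrt2.$$

The last inequality is Jensen's, since $g^2$ is distributed as $(e^\top e')^2$ times an independent variable of mean $q$. Hence

$$\frac\alpha{100}\le\mathbb E\left[\Lambda\,(J^*-J_A^*)_+\right]\le2^{1/4}\left(\mathbb E(J^*-J_A^*)_+^2\right)^{1/2}.$$

This is the required bound because $q$ is of order $\lambda^{-2}$.

Finally, let the latent label $z$ range over a finite net of the unit sphere of $\mathbb R^q$. Give the correct label loss zero and features $(z,0)/\sqrt{1+b/q}$. Give the incorrect label loss one and features $(0,z)$. Along finer and finer nets, the task losses $f_k$ converge to $f$ wherever $T\ne0$. By Cauchy-Schwarz, on the ball of radius $R$ their probit losses differ from $F$ by at most $e^{R^2/2}\|f_k-f\|_{L^2(\gamma)}$, which tends to zero. The same argument applies to the projected problem for almost every $A$, since $T(A\xi)\ne0$ almost surely. Both optimal values therefore converge, and bounded convergence gives theorem 3 with a slightly smaller constant.

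## 5 Global Optimization of Probit Loss

One evaluation of $f$ takes one inference call per training example, and we call this a *pass*. We count real arithmetic operations and Gaussian draws at unit cost. The notation $\tilde O$ hides logarithmic factors in $1/\lambda$ and $1/\varepsilon$.

**Theorem 4** (Optimization of Probit Loss). *For $\lambda,\varepsilon\in(0,1]$ there are randomized algorithms that access $f$ only through passes and do the following with probability at least $2/3$.*

*(a) Estimate $J^*$ within $\varepsilon$, and return $A$ and $u$ with $J_A(u)\le J^*+\varepsilon$. This takes $d\exp(\tilde O(\lambda^{-2}\varepsilon^{-2}))$ operations and*

$${\rm poly}(1/\lambda,1/\varepsilon)\,\exp\left(\frac1\lambda+2\sqrt{\frac{\ln(16/\varepsilon)}\lambda}\right)$$

*passes, a number independent of $d$, $n$ and $|\mathcal S|$.*

*(b) Return $w\in\mathbb R^d$ with $J(w)\le J^*+\varepsilon$. This takes $d^2\exp(\tilde O(\lambda^{-2}\varepsilon^{-1}))$ operations and $d\,e^{O(1/\lambda)}{\rm poly}(1/\varepsilon)$ passes.*

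Both algorithms produce a list of candidates and evaluate all of them from one set of passes. The following is a standard truncation argument for importance sampling (compare [6]).

**Lemma 3.** *Let $0<\beta<1$ and $B=\exp\left(1/\lambda+2\sqrt{\ln(2/\beta)/\lambda}\right)$. Given $N$ vectors of norm at most $R$, one can estimate $F$ at all of them within $\beta$, with probability at least $9/10$, from $O(B\beta^{-2}\ln(20N))$ passes.*

*Proof.* Let $\Lambda_w(v)=\exp(w^\top v-\|w\|^2/2)$, and average $f(v)\min(\Lambda_w(v),B)$ over independent draws $v\sim\gamma$. The bias is at most the probability under $\mathcal N(w,I)$ that $\Lambda_w>B$. Under that law $\ln\Lambda_w$ is Gaussian with mean $\|w\|^2/2$ and variance $\|w\|^2$, so this probability is at most $\beta/2$. Each summand lies in $[0,B]$ and has second moment at most $B$. Bernstein's inequality and a union bound finish the proof. $\square$

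For part (a), choose $m=\tilde O(\lambda^{-2}\varepsilon^{-2})$ with $39\delta\le\varepsilon/20$. By theorem 1, $|J_A^*-J^*|\le\varepsilon/2$ with probability at least $9/10$. On the ball of radius $R$ the function $J_A$ is $2$-Lipschitz, since its first term is $\frac12$-Lipschitz by Pinsker's inequality and $\lambda R\le\sqrt2$.

A grid gives an $\varepsilon/8$-net of this ball with $\exp(\tilde O(m))$ points. Apply lemma 3 to the function $v\mapsto f(Av)$ on this net with $\beta=\varepsilon/8$. Return the point $u$ with the smallest estimated objective, together with that estimate. Both $J_A(u)$ and the estimate are within $\varepsilon/2$ of $J_A^*$, which proves (a).

Part (b) does not use the projection. As in [7], we collect gradients of a smoothed function at random points. We then show that some sequence of these gradients leads to the global minimum.

Let $H(v)=\mathbb E[f(v+\xi/\sqrt2)]$, so that $F(w)=\mathbb E[H(w+\xi/\sqrt2)]$. We have $\nabla H(v)=\sqrt2\,\mathbb E[f(v+\xi/\sqrt2)\,\xi]$, and this vector has norm at most $\sqrt2\,\mathbb E[g_+]<1$. Put $\beta=\varepsilon/(16R)$. A *probe* $G$ is obtained by drawing $v\sim\mathcal N(0,I/2)$, estimating $\nabla H(v)$ by an average of $\lceil2d/\beta^2\rceil$ samples, and projecting the result onto the unit ball. Then $\mathbb E[\|G-\nabla H(v)\|\mid v]\le\beta$.

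**Lemma 4.** *For fixed $w$ and $w^*$ of norm at most $R$, with probability at least $\beta^2e^{-4/\lambda}/9$ a probe satisfies*

$$G^\top(w-w^*)\ge F(w)-F(w^*)-\varepsilon/4.\tag{12}$$

*Proof.* By the mean value theorem, $F(w)-F(w^*)=\nabla F(\bar w)^\top(w-w^*)$ for some $\bar w$ of norm at most $R$. Suppose first that $v$ is drawn from $\mathcal N(\bar w,I/2)$. Then $G^\top(w-w^*)$ lies in $[-2R,2R]$ and has mean at least $F(w)-F(w^*)-2R\beta$. A variable in this interval is at least its mean minus $2R\beta$ with probability at least $\beta/(2+\beta)$. So (12) has probability at least $\beta/3$ under this law.

The density of $\mathcal N(\bar w,I/2)$ with respect to $\mathcal N(0,I/2)$ has second moment $e^{2\|\bar w\|^2}\le e^{4/\lambda}$. The lemma follows by Cauchy-Schwarz. $\square$

Let $T=\lceil72/(\lambda\varepsilon)\rceil$, and draw $T$ independent pools of $N=\lceil9\beta^{-2}e^{4/\lambda}\ln(10T)\rceil$ probes each. For every choice of one probe $G_k$ from each pool, compute

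$$w_1=0,\qquad w_{k+1}=\Pi\left(w_k-\frac2{\lambda(k+1)}(G_k+\lambda w_k)\right),$$

where $\Pi$ is the projection onto the ball of radius $R$.

Let $w^*$ minimize $J$. Since $w_k$ depends only on earlier pools, lemma 4 can be applied one pool at a time. With probability at least $9/10$, some choice of probes satisfies (12) with $w=w_k$ at every step. For that choice, with $D_k=\|w_k-w^*\|^2$, we have

$$(G_k+\lambda w_k)^\top(w_k-w^*)\ge J(w_k)-J^*-\frac\varepsilon4+\frac\lambda2D_k.$$

This is the inequality used to analyze subgradient descent on a strongly convex function, and we follow [14]. Expanding $D_{k+1}$ and using $\|G_k+\lambda w_k\|\le3$ gives

$$J(w_k)-J^*-\frac\varepsilon4\le\frac\lambda4\left((k-1)D_k-(k+1)D_{k+1}\right)+\frac9{\lambda(k+1)}.$$

After multiplication by $k$ the first term on the right telescopes. Summing over $k\le T$ gives

$$\min_{k\le T}J(w_k)\le J^*+\frac\varepsilon4+\frac{18}{\lambda(T+1)}\le J^*+\frac\varepsilon2.$$

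There are at most $TN^T=\exp(\tilde O(\lambda^{-2}\varepsilon^{-1}))$ candidates in all. Selecting among them by lemma 3, at accuracy $\varepsilon/4$, proves (b).

## 6 A Comparison with Ramp Loss

We now show that the exponent $1/\lambda$ in theorem 4(a) is the right one, and that theorems 1 and 4 fail for ramp loss. The constructions are elementary.

In the lower bounds an algorithm sees the features only through inference calls, but these may be loss augmented. Given $v$ and a real number $\mu$, a call returns a maximizer of $v^\top\phi(x,s)+\mu L(y,s)$ together with its features and its loss. Algorithms must succeed with probability at least $2/3$.

**Theorem 5.** *The following hold for latent problems with two labels and one training example.*

*(a) For fixed $\varepsilon\in(0,1/3)$ and all sufficiently small $\lambda$, estimating $J^*$ within $\varepsilon$ requires at least $\frac13e^{(1-3\varepsilon)/\lambda}$ calls in the worst case.*

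*(b) For $\lambda\le1/4$ and every $d$, there are problems with $\ln|\mathcal S|=O(d)$ on which estimating $J^*_{\rm ramp}$ within $1/5$ requires at least $\frac13e^{d/32}$ calls. For some of them $J^*_{\rm ramp}\le2\lambda$, while projection to $m\le d/160$ dimensions makes the ramp optimum equal to one with probability at least $9/10$.*

*(c) For every fixed $\lambda\le1/2$, estimating $J^*_{\rm ramp}$ within $1/200$ is NP-hard, even when inference takes linear time.*

For (a) and (b), take a $t$-net of the unit sphere of $\mathbb R^d$ with at most $(1+2/t)^d$ points, and scale it by $\varrho/(1-t)\le1$. The resulting set $Z$ satisfies

$$\varrho\|v\|\le\max_{z\in Z}v^\top z\le\frac{\varrho\|v\|}{1-t}.$$

The correct label has loss zero and the incorrect label has loss one. Each $z\in Z$ is a latent label, with feature vector $z$ under both labels. One further latent label has feature vector $0$ under the incorrect label and $e$ under the correct one. Ties between outputs of equal loss are broken in a fixed order in which this latent label comes last.

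If $e=0$, the task loss is identically one and $J^*=J^*_{\rm ramp}=1$. If $e$ is a unit vector, a call receives the same answer as for $e=0$ unless $v^\top e>\varrho\|v\|$. For uniformly random $e$ this has probability at most $\exp(-d\varrho^2/2)$, by the standard bound on spherical caps. Now take a union bound along the run of the algorithm with $e=0$. It shows that distinguishing the two cases requires at least $\frac13\exp(d\varrho^2/2)$ calls.

For (a), take $t=1/d$ and $\varrho=r/\sqrt d$ with $r^2=2(1-3\varepsilon)/\lambda$, and let $w=(r+\lambda^{-1/4})e$. As $d\to\infty$, the best score in $Z$ under $w+\xi$ tends to $r$ in probability. Hence

$$\limsup_{d\to\infty}J(w)\le P\left[g\le-\lambda^{-1/4}\right]+\frac\lambda2\left(r+\lambda^{-1/4}\right)^2.$$

The right hand side tends to $1-3\varepsilon$ as $\lambda\to0$. So $J^*<1-2\varepsilon$ for small $\lambda$ and large $d$, and an estimate within $\varepsilon$ distinguishes the two cases.

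For (b), take $t=1/2$ and $\varrho=1/4$. For a unit vector $e$, the weight vector $2e$ has ramp loss zero. So $J^*_{\rm ramp}\le2\lambda\le1/2$, which gives the bound on calls.

The orthogonal projection of $e$ onto the range of $A$ has expected squared norm $m/d$. By Markov's inequality its norm is at most $1/4$ with probability at least $1-16m/d$. In that case $e^\top Au\le\|Au\|/4$ for all $u$. The projected task loss, and with it the projected ramp loss, is then identically one.

For (c), take a graph with edge set $E$ and let the latent label $z$ assign a sign to each vertex. The incorrect label has zero features. The correct label has one feature $\sqrt{\lambda/(2|E|)}\,(z_i-z_j)$ for each edge $ij$. Its score is linear in $z$, so inference takes linear time.

Let $c\in[1/2,1]$ be the fraction of edges in a maximum cut. The longest feature vector has norm $\sqrt{2\lambda c}\le1$. The ramp loss is the positive part of one minus the best score of the correct label. Hence

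$$J^*_{\rm ramp}=\min_{r\ge0}\left(\left(1-r\sqrt{2\lambda c}\right)_++\frac\lambda2r^2\right)=\frac1{4c}.$$

An estimate within $1/200$ determines $c$ up to a factor $51/49$. Approximating the maximum cut within any factor below $17/16$ is NP-hard [12], which proves (c).

## 7 Discussion and Open Problems

We have determined, up to a logarithm in the accuracy, the number of Gaussian random features that preserve the optimum of latent structural probit loss. We have also shown that this optimum can be approached using inference alone. The algorithms are exponential in powers of $1/\lambda$ and are not proposed as replacements for stochastic gradient descent. The comparison with ramp loss concerns the cost of minimizing each objective, and does not say which minimizer predicts better.

Two quantitative gaps remain. We do not know whether the logarithm in theorem 1 is needed. Also, at fixed accuracy the number of passes is exponential in $1/\lambda$, while our running time is exponential in about $1/\lambda^2$. The correct exponent for the running time is open.

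Finally, for $1/\lambda\ll m\ll1/\lambda^2$, projection costs almost nothing in expectation by (4), and by theorem 3 it can lower the optimum by a constant with constant probability. Since (2) is valid for the projected features, such a gain improves the generalization bound itself. Finding a practical improvement on isotropic Gaussian posteriors was posed as a problem in [16]. It would be interesting to know whether projections in this range provide one on natural data.

## References

[1] N. Alon, W. Fernandez de la Vega, R. Kannan, and M. Karpinski. Random sampling and approximation of MAX-CSPs. *Journal of Computer and System Sciences*, 67, 2003.

[2] R. Arriaga and S. Vempala. An algorithmic theory of learning: Robust concepts and random projection. *Machine Learning*, 63, 2006.

[3] M.-F. Balcan, A. Blum, and S. Vempala. Kernels as features: On kernels, margins, and low-dimensional mappings. *Machine Learning*, 65, 2006.

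[4] S. Ben-David and H. U. Simon. Efficient learning of linear perceptrons. In *NIPS*, 2000.

[5] F. Brandão and A. Harrow. Quantum de Finetti theorems under local measurements with applications. In *STOC*, 2013.

[6] S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Annals of Applied Probability*, 28, 2018.

[7] A. De, E. Mossel, and J. Neeman. Robust testing of low-dimensional functions. In *STOC*, 2021.

[8] A. De, S. Nadimpalli, R. O'Donnell, and R. Servedio. Sparsifying suprema of Gaussian processes. arXiv preprint, 2024.

[9] R. Eldan, J. Lehec, and Y. Shenfeld. Stability of the logarithmic Sobolev inequality via the Föllmer process. arXiv:1903.04522, 2019.

[10] H. Föllmer. An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*. Springer, 1985.

[11] B. Ghazi, P. Kamath, and P. Raghavendra. Dimension reduction for polynomials over Gaussian space and applications. In *CCC*, 2018.

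[12] J. Håstad. Some optimal inapproximability results. *Journal of the ACM*, 48, 2001.

[13] J. Keshet, D. McAllester, and T. Hazan. PAC-Bayesian approach for minimization of phoneme error rate. In *ICASSP*, 2011.

[14] S. Lacoste-Julien, M. Schmidt, and F. Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.

[15] J. Lehec. Representation formula for the entropy and functional inequalities. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 49, 2013. arXiv:1006.3028.

[16] D. McAllester and J. Keshet. Generalization bounds and consistency for latent structural probit and ramp loss. In *NIPS*, 2011.

[17] S. Nadimpalli. Optimal sparsification of Gaussian processes. arXiv:2606.19763, 2026.

[18] S. Paul, C. Boutsidis, M. Magdon-Ismail, and P. Drineas. Random projections for support vector machines. In *AISTATS*, 2013.

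[19] A. Perry, A. Wein, A. Bandeira, and A. Moitra. Optimality and sub-optimality of PCA I: Spiked random matrix models. *Annals of Statistics*, 46, 2018.

[20] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

[21] Q. Shi, C. Shen, R. Hill, and A. van den Hengel. Is margin preserved after random projection? In *ICML*, 2012.

[22] Y. Zhang, J. Lee, M. Wainwright, and M. Jordan. Learning halfspaces and neural networks with random initialization. arXiv:1511.07948, 2015.
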